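\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RL}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\BBP}{\mathbb P}
\newcommand{\BBE}{\mathbb E}
\newcommand{\bfm}{\mathbf m}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\pf}[1]{\noindent{\sc Proof#1. }}

\begin{document}

\title{Identifying the hypotheses from one sequence\\ of optimal error probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse problem in asymmetric binary hypothesis testing is studied. One error probability is constrained to be at most $e^{-n\delta}$, for a single fixed $\delta$, and the optimal value of the other is recorded for each sample size $n$. This sequence is shown to determine the two hypotheses, up to equivalence of experiments, when the log-likelihood ratio is lattice or satisfies Cram\'er's condition, and for almost every pair on any finite alphabet. No regularity is required of the competing pair. The proofs rest on the $\log n$ term in the expansion of the optimal error probability, which exposes the odd cumulants and makes the oscillating terms equidistribute. In contrast, a continuum of inequivalent pairs is constructed that have exactly the same Bayes error at every sample size.
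\end{abstract}

\section{Introduction}

\subsection{An inverse problem}

Let $P,Q$ be mutually absolutely continuous probability measures on a measurable space, and write $h=\log(dP/dQ)$. For a possibly randomised test based on $n$ independent and identically distributed (i.i.d.) observations, let $e_{1,n}$ be the probability of declaring $P$ when the data come from $Q$, and let $e_{2,n}$ be the probability of the opposite mistake. Fix $\delta>0$ and put,
$$E_n=E^*_{1,n}(\delta):=\inf\{e_{1,n}\;:\;e_{2,n}\leq e^{-n\delta}\}.$$
We call the pair $(P,Q)$ {\em admissible} if $\delta<D(Q\|P)$, which is the range in which $E_n$ decays exponentially.

Two pairs, possibly on different spaces, are {\em equivalent} if their log-likelihood ratios have the same law under the first hypothesis. This is equivalence in the sense of Blackwell~\cite{blackwell}. It holds exactly when the two pairs have the same optimal error probabilities at all levels and all sample sizes. Our question is whether one level per sample size is enough:
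\begin{quote}
{\em Does the sequence $E_1,E_2,\ldots$, for a single $\delta$, determine $(P,Q)$ up to equivalence?}
\end{quote}
Quantities belonging to a second pair $(\tilde P,\tilde Q)$ will carry a tilde.

\subsection{Background}

For $\alpha\in(0,1)$ let $Z(\alpha)=\int e^{\alpha h}\,dQ$ and $dQ_\alpha=e^{\alpha h}\,dQ/Z(\alpha)$. For an admissible pair there is a unique $\alpha^*\in(0,1)$ with $D(Q_{\alpha^*}\|P)=\delta$. The exponent of $E_n$ is $D(\delta)=D(Q_{\alpha^*}\|Q)$, by the work of Hoeffding~\cite{hoeffding}. The finer expansion,
\begin{equation}
\log E_n=-nD(\delta)-\frac{1}{2(1-\alpha^*)}\log n+O(1),
\label{eq:LK}
\end{equation}
goes back to Csisz\'ar and Longo~\cite{CL}. Lungu and Kontoyiannis~\cite{LK}, whose note prompted our question, give finite-$n$ bounds for its remainder; see also~\cite{nakiboglu}. Let,
$$\kappa_k=(\log Z)^{(k)}(\alpha^*),\quad k\geq2,$$
be the cumulants of $h$ under $Q_{\alpha^*}$, and write $\sigma^2=\kappa_2$. When $h$ is non-lattice, the remainder in~(\ref{eq:LK}) converges to a limit that depends only on $\alpha^*$ and $\sigma$~\cite{BR,VV}. These results let us read three numbers from the sequence: $D(\delta)$, $\alpha^*$ and $\sigma$.

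There are two obstacles to reading more. First, in the saddlepoint expansion of a tail probability~\cite{BR}, each new power of $1/n$ brings in two new cumulants, so there appear to be twice as many unknowns as equations. Second, complete expansions are classically available only when $h$ is lattice or satisfies {\em Cram\'er's condition}, $\limsup_{|\omega|\to\infty}|\int e^{i\omega h}\,dP|<1$. For other pairs, including typical pairs on three or more letters, oscillating terms may hide all but finitely many cumulants. Even if $(P,Q)$ is regular, the oscillations of a competitor might compensate for a difference in cumulants.

\subsection{What one sequence determines}

Both obstacles are overcome by the fact that gives rise to the $\log n$ term in~(\ref{eq:LK}): the optimal threshold lies at distance about $\frac{1}{2(1-\alpha^*)}\log n$ from the mean of the log-likelihood ratio under $Q_{\alpha^*}^n$.

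Suppose two inequivalent pairs share $D(\delta)$, $\alpha^*$ and $\sigma$. Let $k\geq3$ be the first index with $\tilde\kappa_k\neq\kappa_k$, and define, for real $n\geq2$,
\begin{equation}
\theta_n:=(\tilde\kappa_k-\kappa_k)\times
\begin{cases}
\dfrac{(-1)^{k/2}}{k!!\,\sigma^k}\,\dfrac{1}{n^{(k-2)/2}},&k\mbox{ even},\\[3ex]
\dfrac{(-1)^{(k-1)/2}}{2(1-\alpha^*)(k-1)!!\,\sigma^{k+1}}\,\dfrac{\log n}{n^{(k-1)/2}},&k\mbox{ odd}.
\end{cases}
\label{eq:theta}
\end{equation}
If both pairs satisfy Cram\'er's condition, Theorem~\ref{thm:sep} shows that $\log(\tilde E_n/E_n)\sim\theta_n/(1-\alpha^*)$. As Table~\ref{tab} illustrates, the logarithm gives every cumulant an order of magnitude of its own.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
First quantity that differs&$D(\delta)$&$\alpha^*$&$\kappa_2$&$\kappa_3$&$\kappa_4$&$\kappa_5$&$\kappa_6$\\
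\hline
Order of $|\log(\tilde E_n/E_n)|$&$n$&$\log n$&$1$&$\frac{\log n}{n}$&$\frac1n$&$\frac{\log n}{n^2}$&$\frac1{n^2}$\\
\hline
\end{tabular}
\caption{Separation between two pairs that satisfy Cram\'er's condition.}
\label{tab}
\end{table}

Our main result, Theorem~\ref{thm:unique}, allows the competitor to be an {\em arbitrary} admissible pair. It states that the two pairs must be equivalent in each of the following cases:
\begin{itemize}
\item $h$ is lattice or satisfies Cram\'er's condition, and $\tilde E_n/E_n=1+O(n^{-s})$ for every $s$;
\item $(P,Q)$ is a pair on $d+1$ letters outside a Lebesgue-null set that does not depend on $\delta$, and $\tilde E_n/E_n=1+o(n^{-(d-1)})$.
\end{itemize}
The key step is to show that the drift of the threshold makes the phases of the oscillating terms equidistribute. Agreement at one level for each $n$ then forces agreement, to leading order, on a whole window of levels. On $d+1$ letters this recovers the cumulants up to order $2d$, which together with two exponential moments are enough to identify a law with $d+1$ atoms.

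The corresponding statement for Bayesian testing, where the threshold does not drift, is false. Theorem~\ref{thm:bayes} gives a continuum of inequivalent pairs, all satisfying Cram\'er's condition, whose total variation distances $\|P^n-Q^n\|$ coincide for every $n$.

We do not settle the question for all pairs. In particular, it remains open on the exceptional null set for alphabets of three or more letters, apart from the lattice pairs in that set.

We end with some related work. The problem does not seem to have been posed before. The closest inverse theorem we know is that of Kwa\'snicki~\cite{kwasnicki}: a nontrivial random walk is determined by the restrictions of its one-dimensional laws to the positive half-line. There the data for each $n$ form a measure, while here they are a single number. Mu, Pomatto, Strack and Tamuz~\cite{MPST} compare experiments in large samples at all levels simultaneously, through R\'enyi divergences. Recent refinements of the direct problem include~\cite{BVE,ChengLiu}. The role of resonant frequencies for laws with $d+1$ atoms, and the order at which they typically appear, were identified for the central limit theorem by Dolgopyat and Fernando~\cite{DF}. We handle resonances by a subadditivity argument in the style of Hal\'asz~\cite{halasz}, and the moment argument for finite alphabets is a standard use of Chebyshev systems~\cite{KS}.

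\section{Preliminaries}

Throughout, $c$ and $C$ denote positive constants that may depend on $\delta$ and on the pairs involved. For an admissible pair write $a=1-\alpha^*$, $b=\alpha^*$ and $D=D(\delta)$. Under $\BBP$, let $X_1,X_2,\ldots$ be i.i.d.\ with law $Q_{\alpha^*}$, let $Y_i=h(X_i)-\BBE h(X_i)$, and let $S_n=Y_1+\cdots+Y_n$. Denote the law of $Y=Y_1$ by $\nu$ and its characteristic function by $\chi$. The definitions give,
\begin{equation}
\frac{dP^n}{dQ^n_{\alpha^*}}=e^{-n\delta+aS_n},\qquad
\frac{dQ^n}{dQ^n_{\alpha^*}}=e^{-nD-bS_n}.
\label{eq:tilt}
\end{equation}
In particular $\BBE e^{aY}=e^{\delta}$ and $\BBE e^{-bY}=e^{D}$, so $\nu$ is determined by its cumulants. Also, $\alpha^*$ and $\nu$ determine the pair up to equivalence.

The pair is {\em lattice} if $\nu$ is carried by some set $y_0+\ell\ZZ$, and $\ell$ then denotes the maximal span. Cram\'er's condition holds for $h$ under $P$ iff it holds for $\nu$. Indeed, it fails exactly when $e^{i(\omega_jh-u_j)}\to1$ in probability for some $\omega_j\to\infty$ and some $u_j\in\RL$, and this property is shared by equivalent measures.

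The results of this section are proved in the Appendix, except for the classical Lemma~\ref{lem:vdC}. We begin with a normalised form of the Neyman-Pearson lemma. Let,
$$w(y)=\min\{e^{ay},e^{-by}\},\qquad \tau_n=\frac{\log n}{2a},\qquad f_n(x)=\sqrt n\,\BBE\,w(S_n-\tau_n-x).$$

\begin{proposition}[Dual representation]
\label{prop:dual}
The function $F_n(x):=e^{-bx}f_n(x)-e^{-x}$ is a concave function of $e^{-x}$, and,
$$V_n:=e^{nD}n^{1/(2a)}E_n=\sup_{x\in\RL}F_n(x).$$
\end{proposition}

The Fourier transform of $w$ is $\hat w(\omega)=[(a-i\omega)(b+i\omega)]^{-1}$, which is integrable. Choose $\omega_0\in(0,1)$, with $\omega_0<\pi/\ell$ in the lattice case, so that,
\begin{equation}
|\log\chi(\omega)+\sigma^2\omega^2/2|\leq\sigma^2\omega^2/8,\qquad|\omega|\leq\omega_0.
\label{eq:omega0}
\end{equation}
When two pairs are compared, the same $\omega_0$ is used for both. Fourier inversion gives $f_n(x)=f_n^\circ(x)+r_n(\tau_n+x)$, where,
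\begin{align*}
f^\circ_n(x)&=\frac{\sqrt n}{2\pi}\int_{|\omega|\leq\omega_0}e^{n\log\chi(\omega)}e^{-i\omega(\tau_n+x)}\hat w(\omega)\,d\omega,\\
r_n(t)&=\frac{\sqrt n}{2\pi}\int_{|\omega|>\omega_0}\chi(\omega)^ne^{-i\omega t}\hat w(\omega)\,d\omega.
\end{align*}
The oscillating part satisfies $|r_n|\leq R_n$, where for real $N\geq1$,
$$R_N:=\frac{\sqrt N}{2\pi}\int_{|\omega|>\omega_0}|\chi(\omega)|^N|\hat w(\omega)|\,d\omega.$$
Put $f_\infty=(ab\sigma\sqrt{2\pi})^{-1}$. In the non-lattice case let $g\equiv f_\infty$ and $y_0=0$. In the lattice case let,
$$g(x)=\frac{\ell}{\sigma\sqrt{2\pi}}\sum_{j\in\ZZ}w(j\ell-x).$$
In both cases define the continuous, positive, periodic function,
$$\Pi(z)=\max_{x\in\RL}\big[e^{-bx}g(x+z)-e^{-x}\big].$$
The next lemma collects known asymptotics, including~(\ref{eq:LK}), in the form we need.

\begin{lemma}[Leading order]
\label{lem:lead}
\begin{itemize}
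\item[$(i)$] As $N\to\infty$, $f_n^\circ(x)\to f_\infty$, uniformly over complex $n$ with $|n-N|\leq N/2$ and over $x$ in compact subsets of $\mathbb C$.
\item[$(ii)$] In the non-lattice case, $R_N\to0$.
\item[$(iii)$] In all cases, $f_n(x)=g(x+\tau_n-ny_0)+o(1)$ locally uniformly in $x$, the maximisers of $F_n$ exist and stay bounded for large $n$, and $V_n=\Pi(\tau_n-ny_0)+o(1)$.
\end{itemize}
\end{lemma}

In the non-lattice case it follows that the maximisers of $F_n$ converge to the maximiser $x^*$ of $f_\infty e^{-bx}-e^{-x}$, and that,
\begin{equation}
e^{-ax^*}=bf_\infty,\qquad V_n\to af_\infty e^{-bx^*}.
\label{eq:xstar}
\end{equation}

\begin{proposition}[First invariants]
\label{prop:first}
If two admissible pairs satisfy $\tilde E_n/E_n\to1$, then they have the same $D$, $\alpha^*$ and $\sigma$. Moreover, either both are non-lattice, or both are lattice with the same set $y_0+\ell\ZZ$.
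\end{proposition}

\begin{lemma}[Effect of the first differing cumulant]
\label{lem:edge}
Suppose two inequivalent admissible pairs have the same $D$, $\alpha^*$ and $\sigma$, and let $\theta_n$ be as in~{\em(\ref{eq:theta})}. Then, locally uniformly in $x\in\RL$,
$$\tilde f^\circ_n(x)-f^\circ_n(x)=\theta_n\big(f_\infty+o(1)\big).$$
If both pairs are lattice with the same set $y_0+\ell\ZZ$, then also, locally uniformly,
$$\tilde f_n(x)-f_n(x)=\theta_n\big(g(x+\tau_n-ny_0)+o(1)\big).$$
\end{lemma}

At sample sizes where $R_N$ does not drop abruptly, the oscillating part is close to an almost periodic function.

\begin{lemma}[Resonances]
\label{lem:res}
Suppose that $N\to\infty$ and $\Omega=\Omega(N)\to\infty$ along a sequence on which $R_N\leq\Omega^{-2}$ and $R_{N/2}=O(\Omega^{-2})$. Then there are a subsequence, at most countably many distinct nonzero reals $\zeta_j$, weights $\rho_j\geq0$, and reals $\omega_j=\omega_j(N)$ and $\beta_j=\beta_j(N)$, such that $\omega_j/\Omega\to\zeta_j$ for each $j$, $\Omega^2R_N\to\sum_j\rho_j$, and,
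$$\Omega^2r_n(t)=\sum_j\rho_je^{i(n\beta_j-\omega_jt)}+o(1).$$
For any $M=o(N)$, this holds uniformly over integers $n\in[N,N+M]$ and $|t|\leq(\log N)^2$.
\end{lemma}

For an integer $s\geq1$, we say that a non-lattice pair satisfies {\em condition $(C_s)$} if there are a constant $C$ and arbitrarily large $N_0$ such that,
$$N^{s+1}R_N\leq CN_0,\qquad\mbox{for all }1\leq N\leq N_0.$$
Changing $\omega_0$ alters $R_N$ by an exponentially small amount, so it does not affect this condition. Under Cram\'er's condition $R_N$ is itself exponentially small, and $(C_s)$ holds for every $s$.

\begin{lemma}[Finite alphabets]
\label{lem:generic}
Let $d\geq2$. For Lebesgue-almost every pair on $d+1$ letters, $h$ takes $d+1$ distinct values, the pair is non-lattice, and $(C_{d-1})$ holds for every $\delta\in(0,D(Q\|P))$.
\end{lemma}

The last tool is a slightly weakened form of van der Corput's derivative test~\cite[Theorem~5.13]{titchmarsh}.

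\begin{lemma}[van der Corput]
\label{lem:vdC}
Let $r\geq2$, and let $\Psi$ be a real $C^r$ function on an interval $I$ of length $M\geq1$, with $0<\lambda\leq|\Psi^{(r)}|\leq K\lambda$ on $I$. Then, with $\epsilon_r=1/(2^r-2)$,
$$\frac1M\Big|\sum_{n\in I\cap\ZZ}e^{i\Psi(n)}\Big|\leq C_{r,K}\big(\lambda^{\epsilon_r}+(M^2\lambda)^{-\epsilon_r}\big).$$
\end{lemma}

\section{Separation and uniqueness}

Suppose two pairs have the same $\alpha^*$, and let $u_n$ and $\tilde u_n$ maximise $F_n$ and $\tilde F_n$. Proposition~\ref{prop:dual} gives,
\begin{equation}
e^{-bu_n}(\tilde f_n-f_n)(u_n)\leq\tilde V_n-V_n\leq e^{-b\tilde u_n}(\tilde f_n-f_n)(\tilde u_n).
\label{eq:sandwich}
\end{equation}
When neither pair oscillates, this is all that is needed.

\begin{theorem}[Separation]
\label{thm:sep}
Suppose two inequivalent admissible pairs satisfy Cram\'er's condition and have the same $D(\delta)$, $\alpha^*$ and $\sigma$. Then,
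$$\log\frac{\tilde E_n}{E_n}\sim\frac{\theta_n}{1-\alpha^*},\qquad\mbox{as }n\to\infty.$$
\end{theorem}

\pf{}
Both $R_n$ and $\tilde R_n$ are exponentially small, and $u_n,\tilde u_n\to x^*$. By Lemma~\ref{lem:edge} and~(\ref{eq:sandwich}), $\tilde V_n-V_n\sim e^{-bx^*}f_\infty\theta_n$. Now divide by the limit of $V_n$ in~(\ref{eq:xstar}).
\qed

Together with~(\ref{eq:LK}) and~(\ref{eq:xstar}), this shows that of any two inequivalent admissible pairs satisfying Cram\'er's condition, one has strictly smaller error probability for all large $n$.

Every $k\geq3$ does occur. Take $\nu$ to be standard normal. Obtain $\tilde\nu$ by adding to its density a small, bounded, compactly supported function that is orthogonal to $1,y,\ldots,y^{k-1},e^{ay},e^{-by}$ but not to $y^k$. Then define the two pairs by~(\ref{eq:tilt}) with $n=1$, $\delta=a^2/2$ and $D=b^2/2$. So agreement to a fixed polynomial order does not in general imply equivalence.

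We now allow both pairs to oscillate. The next result says that, if the two sequences agree, then the oscillations cannot cancel a smooth difference of comparable size, and they must themselves be of equal size.

\begin{proposition}[Matching of oscillations]
\label{prop:match}
Suppose two inequivalent, admissible, non-lattice pairs have the same $D$, $\alpha^*$ and $\sigma$. Let,
$$B_N=R_N+\tilde R_N+|\theta_N|.$$
Let $N\to\infty$ along a sequence of integers on which,
\begin{equation}
B_{N/2}=O(B_N)\qquad\mbox{and}\qquad\max_{N\leq n\leq2N}|\tilde V_n-V_n|=o(B_N).
\label{eq:hyp}
\end{equation}
Then, along this sequence, $\theta_N=o(B_N)$ and $R_N\sim B_N/2$.
\end{proposition}

\pf{}
It suffices to prove that every subsequence has a further subsequence on which the conclusion holds, so we pass to subsequences freely. Put $\Omega=B_N^{-1/2}$. By Lemma~\ref{lem:lead}$(ii)$ and~(\ref{eq:theta}), $\Omega\to\infty$ and $\Omega\leq N^k$ for large $N$. Apply Lemma~\ref{lem:res} to both pairs, with disjoint index sets $J$ and $\tilde J$, and assume that $\Omega^2\theta_N\to\vartheta$. Then,
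\begin{equation}
\sum_{j\in J}\rho_j+\sum_{j\in\tilde J}\rho_j+|\vartheta|=1.
\label{eq:total}
\end{equation}

{\em Step 1: The smooth threshold.}
The function $H_n(x)=e^{-bx}f_n^\circ(x)-e^{-x}$ is holomorphic in $x$ and in $n$, for $|n-N|<N/2$. By Lemma~\ref{lem:lead}$(i)$ it converges to $f_\infty e^{-bx}-e^{-x}$, whose derivative has a simple zero at $x^*$. By Rouch\'e's theorem, $\partial_xH_n$ has a unique zero $x_n$ in a small disc around $x^*$. This zero is holomorphic in $n$, it is real for real $n$, and it converges to $x^*$ uniformly. Let $t_n=\tau_n+x_n$. Cauchy's estimates give, for each $r\geq1$,
\begin{equation}
\frac{d^rt_n}{dn^r}=\frac{(-1)^{r-1}(r-1)!}{2an^r}+o(N^{-r}),\qquad N\leq n\leq 5N/4.
\label{eq:deriv}
\end{equation}

{\em Step 2: Equidistribution.}
Let $\xi(n)$ be the point of the compact group $G=(\RL/2\pi\ZZ)^{J\cup\tilde J}$ with coordinates $\xi_j(n)=n\beta_j-\omega_jt_n$, and write $\zeta=(\zeta_j)_{j\in J\cup\tilde J}$. Let $\bfm$ be a finitely supported integer vector with $\bfm\cdot\zeta\neq0$. Then $\bfm\cdot\xi(n)=n\beta-\omega t_n$, for some $\beta$ and $\omega$ with $|\omega|\asymp\Omega$.

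Let $r\geq2$ be the smallest integer with $\Omega\leq N^{r-1/2}$; it is bounded in $N$. By~(\ref{eq:deriv}), the $r$th derivative of $n\beta-\omega t_n$ has exact order $\lambda=\Omega N^{-r}$. Here $\lambda\to0$ and $N^2\lambda\to\infty$. So by Lemma~\ref{lem:vdC}, for each fixed $\epsilon\in(0,1/4)$, the average of $e^{i\bfm\cdot\xi(n)}$ over $N\leq n\leq(1+\epsilon)N$ tends to zero.

There are only countably many $\bfm$. A diagonal argument therefore gives $M=o(N)$ such that all these averages, taken over $N\leq n\leq N+M$, tend to zero. Along a subsequence, the empirical law of $\xi(n)$, $N\leq n\leq N+M$, converges weakly to a probability measure $\mu$ on $G$. Its Fourier coefficients vanish unless $\bfm\cdot\zeta=0$. Hence $\mu$, and so also its support, is invariant under translation by $z\zeta$ for every $z\in\RL$.

{\em Step 3: The local limit.}
Fix $\xi$ in the support of $\mu$, and choose integers $n=n(N)\in[N,N+M]$ with $\xi(n)\to\xi$. By~(\ref{eq:xstar}), $e^{bx^*}\partial_x^2H_n(x_n)\to-\gamma_0$, where $\gamma_0=abf_\infty$. By Lemmas~\ref{lem:edge} and~\ref{lem:res}, locally uniformly in $z\in\RL$,
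\begin{align*}
\Omega^2e^{bx^*}\big[F_n(x_n+z/\Omega)-H_n(x_n)\big]&\to U_\xi(z):=-\frac{\gamma_0z^2}{2}+\sum_{j\in J}\rho_je^{i(\xi_j-\zeta_jz)},\\
\Omega^2e^{bx^*}\big[\tilde F_n(x_n+z/\Omega)-H_n(x_n)\big]&\to\tilde U_\xi(z):=-\frac{\gamma_0z^2}{2}+f_\infty\vartheta+\sum_{j\in\tilde J}\rho_je^{i(\xi_j-\zeta_jz)}.
\end{align*}
The left-hand sides are real. By Proposition~\ref{prop:dual} they are concave functions of $\Omega(1-e^{-z/\Omega})$, which converges to $z$. So $U_\xi$ and $\tilde U_\xi$ are concave.

The maximisers of $F_n$ and $\tilde F_n$ converge to $x^*$. Near $x^*$, both functions differ from $H_n$ by $O(\Omega^{-2})$, and $\partial_x^2H_n\leq-c$. So the maximisers lie within $O(1/\Omega)$ of $x_n$, and the maxima of the left-hand sides converge to those of the limits. By~(\ref{eq:hyp}),
\begin{equation}
\max_zU_\xi(z)=\max_z\tilde U_\xi(z),\qquad\mbox{for every }\xi\mbox{ in the support of }\mu.
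\label{eq:maxeq}
\end{equation}

{\em Step 4: Legendre inversion.}
For $z_0\in\RL$ we have,
$$U_{\xi-z_0\zeta}(z-z_0)=U_\xi(z)+\gamma_0z_0z-\gamma_0z_0^2/2,$$
and similarly for $\tilde U$. By Step~2 we may apply~(\ref{eq:maxeq}) at $\xi-z_0\zeta$, for every $z_0$. Thus the finite concave functions $U_\xi$ and $\tilde U_\xi$ have the same Legendre transform, and so they are equal. Within each of $J$ and $\tilde J$, the $\zeta_j$ are distinct and nonzero. Uniqueness of the coefficients of an absolutely convergent trigonometric series gives $\vartheta=0$ and $\sum_J\rho_j=\sum_{\tilde J}\rho_j$. By~(\ref{eq:total}), both sums equal $1/2$.
\qed

\begin{theorem}[Recovery of cumulants]
\label{thm:cum}
Let $(P,Q)$ be an admissible non-lattice pair satisfying $(C_s)$, and let $(\tilde P,\tilde Q)$ be any admissible pair. If $\tilde E_n/E_n=1+o(n^{-s})$, then $\tilde\kappa_k=\kappa_k$ for all $2\leq k\leq2s+2$.
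\end{theorem}

\pf{}
By Proposition~\ref{prop:first}, the second pair is non-lattice, and $D$, $\alpha^*$ and $\sigma$ agree. In particular, $\tilde V_n-V_n=o(n^{-s})$. Suppose that the first differing cumulant has order $k\leq2s+2$. Then~(\ref{eq:theta}) gives,
\begin{equation}
B_N\geq|\theta_N|\geq cN^{-s},\qquad N\geq2.
\label{eq:thetalow}
\end{equation}
Let $N_0\to\infty$ along the values provided by $(C_s)$. After doubling $C$, we may take these to be powers of two. Let $N$ maximise $N^{s+2}B_N$ among the powers of two in $[2,N_0]$. By~(\ref{eq:thetalow}) applied at $N_0$,
$$N^{s+2}B_N\geq cN_0^2,$$
so $N\to\infty$. By maximality, $B_{N/2}\leq2^{s+2}B_N$. The second condition in~(\ref{eq:hyp}) follows from~(\ref{eq:thetalow}).

Proposition~\ref{prop:match} now shows that, eventually, $B_N\leq3R_N$. Therefore, by $(C_s)$,
$$cN_0^2\leq3N^{s+2}R_N\leq CNN_0,$$
so that $N\geq cN_0$. Using $(C_s)$ again, $B_N\leq3R_N\leq CN^{-s}\leq C|\theta_N|$. This contradicts the other conclusion of Proposition~\ref{prop:match}, that $\theta_N=o(B_N)$.
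\qed

\begin{theorem}[Uniqueness]
\label{thm:unique}
Let $\delta>0$, and let $(P,Q)$ and $(\tilde P,\tilde Q)$ be admissible pairs, possibly on different spaces. They are equivalent in each of the following cases.
\begin{itemize}
\item[$(i)$] $(P,Q)$ is lattice or satisfies Cram\'er's condition, and $\tilde E_n/E_n=1+O(n^{-s})$ for every $s$.
\item[$(ii)$] $(P,Q)$ is a pair on $d+1$ letters that lies outside a Lebesgue-null set ${\cal N}_d$, and $\tilde E_n/E_n=1+o(n^{-(d-1)})$. The set ${\cal N}_d$ does not depend on $\delta$, and ${\cal N}_1$ is empty.
\end{itemize}
In particular, for all these $(P,Q)$, equality of $\tilde E_n$ and $E_n$ for all large $n$ implies equivalence.
\end{theorem}

\pf{}
In both cases Proposition~\ref{prop:first} applies, and it remains to show that $\tilde\nu=\nu$.

$(i)$ Under Cram\'er's condition, Theorem~\ref{thm:cum} applies for every $s$, so all cumulants agree. In the lattice case, the two laws are carried by the same set $y_0+\ell\ZZ$. If they were different, then Lemma~\ref{lem:edge} and~(\ref{eq:sandwich}) would give $|\tilde V_n-V_n|\geq c|\theta_n|$ for large $n$, because $g$ is bounded away from zero and the maximisers are bounded. Since $V_n$ is bounded, this contradicts the assumption.

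$(ii)$ For $d\geq2$, let ${\cal N}_d$ be the exceptional set of Lemma~\ref{lem:generic}. By Theorem~\ref{thm:cum} with $s=d-1$, the moments of $\nu$ and $\tilde\nu$ agree up to order $2d$. For $d=1$ the same holds because $\tilde\sigma=\sigma$. By~(\ref{eq:tilt}), the two laws also give the same integrals to $e^{ay}$ and to $e^{-by}$. So they agree on the space,
$${\cal L}=\mbox{span}\{1,y,\ldots,y^{2d},e^{ay},e^{-by}\},$$
which has dimension $2d+3$.

By repeated use of Rolle's theorem, a nonzero element of ${\cal L}$ has at most $2d+2$ real zeros, counted with multiplicity. Choose a nonzero $\psi\in{\cal L}$ that vanishes, together with its derivative, at the $d+1$ atoms of $\nu$; these are $2d+2$ linear conditions. Then the atoms are the only zeros of $\psi$, and each is exactly double, so $\psi$ does not change sign. Since $\int\psi\,d\tilde\nu=\int\psi\,d\nu=0$, the law $\tilde\nu$ is carried by the atoms of $\nu$. The moments up to order $d$ then determine its weights, and $\tilde\nu=\nu$.
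\qed

Finally, we turn to Bayesian testing. With equal priors, the smallest error probability is $\frac12\int\min\{dP^n,dQ^n\}=\frac12(1-\|P^n-Q^n\|)$. For $u,v>0$ and $\gamma\in(0,1]$, let $Q$ be the law on $\RL$ that has an atom of mass $1-\gamma$ at the origin and, elsewhere, the density,
$$q(x)=\frac{\gamma}{1+u+v}\times
\begin{cases}v(1+v)e^{vx},&x<0,\\ u(1+u)e^{-(1+u)x},&x>0.\end{cases}$$
Let $dP=e^x\,dQ$. Direct integration shows that $P$ and $Q$ are probability measures. The pair satisfies Cram\'er's condition, since $h(x)=x$ has an absolutely continuous component.

\begin{theorem}[Non-uniqueness for the Bayes error]
\label{thm:bayes}
For this family, the whole sequence $\|P^n-Q^n\|$, $n\geq1$, depends on $(u,v,\gamma)$ only through the two numbers,
$$\frac{uv}{(1+u)(1+v)}\qquad\mbox{and}\qquad\frac{\gamma}{(1+u)(1+v)}.$$
Consequently, there is a continuum of pairs with the same Bayes error at every sample size, no two of which are equivalent, even after interchanging the hypotheses.
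\end{theorem}

\pf{}
For complex $\alpha$ with $0\leq\mbox{Re}\,\alpha\leq1$, integration gives,
$$Z(\alpha)=1-\frac{\gamma\,\alpha(1-\alpha)}{(\alpha+v)(1+u-\alpha)}.$$
Put $y=\alpha/(1-\alpha)$, $\bar u=u/(1+u)$ and $\bar v=v/(1+v)$. Then,
$$Z=1-\frac{\gamma}{(1+u)(1+v)}\cdot\frac{1}{(1+\bar uy)(1+\bar v/y)}.$$
We have $\min\{1,e^x\}=\frac{1}{2\pi i}\int e^{\alpha x}\frac{d\alpha}{\alpha(1-\alpha)}$, where the integral is over the line $\mbox{Re}\,\alpha=1/2$. This line is mapped to the circle $|y|=1$, and $d\alpha/[\alpha(1-\alpha)]=dy/y$. Hence,
$$\int\min\{dP^n,dQ^n\}=\frac1{2\pi i}\oint_{|y|=1}Z^n\,\frac{dy}{y},$$
which is the constant term in the Laurent expansion of $Z^n$. For $j\geq1$, the constant term of $[(1+\bar uy)(1+\bar v/y)]^{-j}$ is $\sum_{m\geq0}\binom{j+m-1}{m}^2(\bar u\bar v)^m$. The first claim follows from the binomial theorem.

For the second, let $v$ range over $[1/3,1]$, and take $u=(1+v)/(15v-1)$ and $\gamma=7uv$. The two numbers in the statement are then always $1/16$ and $7/16$, while $\gamma$ increases strictly from $7/9$ to $1$. Since $P(h=0)=Q(h=0)=1-\gamma$, no two of these pairs are equivalent, in either order.
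\qed

For example, $(u,v,\gamma)=(1/3,1/3,7/9)$ and $(1/7,1,1)$ both give $\|P-Q\|=7/15$ and $\|P^2-Q^2\|=2317/3375$, and they continue to agree for every $n$. By Theorem~\ref{thm:unique}, the sequence $E_n$ distinguishes them at every $\delta$ for which both are admissible.

\appendix
\section*{Appendix}

We will use the function $\|\omega\|:=(1-|\chi(\omega)|^2)^{1/2}$. Since $\|\omega\|^2=\frac12\BBE|e^{i\omega(Y_1-Y_2)}-1|^2$, it is even and subadditive, and $\|\omega\|\leq\sigma|\omega|$. By~(\ref{eq:omega0}), $\|\omega\|\geq c|\omega|$ for $|\omega|\leq\omega_0$. Also, $|\chi(\omega)|^N\leq e^{-N\|\omega\|^2/2}$.

\medskip

\pf{ of Proposition~\ref{prop:dual}}
By the Neyman-Pearson lemma,
$$E_n=\sup_{\gamma>0}\Big[\int\min\{dQ^n,\gamma\,dP^n\}-\gamma e^{-n\delta}\Big].$$
Take $\gamma=e^{n(\delta-D)-t}$. By~(\ref{eq:tilt}), the bracket equals $e^{-nD}[e^{-bt}\,\BBE w(S_n-t)-e^{-t}]$. Now set $t=\tau_n+x$ and use $e^{a\tau_n}=\sqrt n$. Concavity follows from the identity $e^{-bx}w(y-x)=\min\{e^{ay}e^{-x},e^{-by}\}$.
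\qed

\pf{ of Lemma~\ref{lem:lead}}
$(i)$ For $|n-N|\leq N/2$ and $|\omega|\leq\omega_0$, (\ref{eq:omega0}) gives $\mbox{Re}(n\log\chi(\omega))\leq-N\sigma^2\omega^2/16$. The imaginary part of $\tau_n+x$ is bounded, and $\tau_n=o(\sqrt N)$. Substitute $\omega=u/\sqrt N$ and use dominated convergence, noting that $\hat w(0)=1/(ab)$.

$(ii)$ Let $I$ be a closed interval of length $\omega_0$, and let $\omega_I$ minimise $\|\cdot\|$ on $I$. For $\omega\in I$ we have $2\|\omega\|\geq\|\omega-\omega_I\|\geq c|\omega-\omega_I|$. Hence $\sqrt N\int_I|\chi|^N\leq C$, uniformly in $I$ and $N$. It follows that $f_n\leq C$ on $\RL$, and that the frequencies $|\omega|>K$ contribute $O(1/K)$ to $R_N$. In the non-lattice case, $|\chi|$ is bounded away from $1$ on $\omega_0\leq|\omega|\leq K$, so $R_N\to0$.

$(iii)$ The approximation of $f_n$ follows from $(i)$ and $(ii)$ in the non-lattice case. In the lattice case it follows from the local limit theorem~\cite{petrov}, which states that $\sqrt n\,\BBP(S_n=y)=(\ell/\sigma)\phi(y/(\sigma\sqrt n))+o(1)$ uniformly over $y\in ny_0+\ell\ZZ$, where $\phi$ is the standard normal density. Since $g$ is bounded away from zero, $\sup F_n\geq c$ for large $n$. On the other hand, $F_n(x)\leq Ce^{-bx}-e^{-x}$ for all $x$. So the maximisers lie in a fixed compact set, and the approximation of $V_n$ follows.
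\qed

\pf{ of Proposition~\ref{prop:first}}
By Lemma~\ref{lem:lead}, $V_n$ and $\tilde V_n$ are bounded away from zero and infinity. So $D$ and $\alpha^*$ agree, and,
$$\Pi(\tau_n-ny_0)-\tilde\Pi(\tau_n-n\tilde y_0)\to0.$$
Work on the torus $\RL/\ell\ZZ\times\RL/\tilde\ell\ZZ$, taking the period to be $1$ for a non-lattice pair. Fix $z\in\RL$, $m\in\{0,1\}$ and $\epsilon>0$. By recurrence, there are $z_i\to\infty$ with $(z_i,z_i)\to(z,z)$ on the torus. Since $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to0$, there are integers $n_i$ with $\tau_{n_i}-z_i\to0$.

The set of $n$ for which $(n-m)(y_0,\tilde y_0)$ is within $\epsilon$ of zero has bounded gaps. Moving $n_i$ to the nearest point of this set changes $\tau_{n_i}$ by $o(1)$. Letting $i\to\infty$ and then $\epsilon\to0$, we obtain,
$$\Pi(z-my_0)=\tilde\Pi(z-m\tilde y_0),\qquad z\in\RL,\;m\in\{0,1\}.$$
Next, observe that,
$$e^{-bz}\Pi(z)=\max_{y>0}\big[y^bg(-\log y)-e^{az}y\big],$$
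and that $y^bg(-\log y)$ is concave and strictly increasing. So $\Pi$ determines $g$, by Legendre duality. Thus $g=\tilde g$, and $g$ is invariant under translation by $y_0-\tilde y_0$.

The mean value of $g$ is $f_\infty$, which determines $\sigma$. The set where $g$ fails to be differentiable is empty in the non-lattice case and equals $\ell\ZZ$ in the lattice case. This gives the remaining claims.
\qed

\pf{ of Lemma~\ref{lem:edge}}
Write $\Delta=\tilde\kappa_k-\kappa_k$, $\psi=\log\chi$ and $\tilde\psi=\log\tilde\chi$. We use the identity,
$$e^{n\tilde\psi}-e^{n\psi}=n(\tilde\psi-\psi)\int_0^1e^{n(1-\lambda)\psi+n\lambda\tilde\psi}\,d\lambda,$$
at the point $u/\sqrt n$, where $|u|\leq\omega_0\sqrt n$. The first factor equals $\Delta(iu)^kn^{-(k-2)/2}/k!+O(|u|^{k+1}n^{-(k-1)/2})$. By~(\ref{eq:omega0}), the integral equals $e^{-\sigma^2u^2/2}+O(|u|^3n^{-1/2}e^{-cu^2})$. Hence,
\begin{equation}
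\tilde\chi(u/\sqrt n)^n-\chi(u/\sqrt n)^n=\frac{\Delta(iu)^k}{k!\,n^{(k-2)/2}}\,e^{-\sigma^2u^2/2}+O\big(n^{-(k-1)/2}e^{-cu^2}\big).
\label{eq:cfdiff}
\end{equation}
Let $\mbox{He}_k$ be the Hermite polynomial defined by $(-1)^k\phi^{(k)}=\mbox{He}_k\,\phi$, and put,
$$\Lambda_n(t)=\frac{\Delta}{k!\,\sigma^{k+1}n^{(k-2)/2}}\,(\mbox{He}_k\,\phi)\Big(\frac{t}{\sigma\sqrt n}\Big).$$
Since $\hat w(u/\sqrt n)=1/(ab)+O(|u|/\sqrt n)$, inverting~(\ref{eq:cfdiff}) gives,
$$\tilde f^\circ_n(x)-f_n^\circ(x)=\Lambda_n(\tau_n+x)/(ab)+O(n^{-(k-1)/2}).$$
For even $k$ we have $\mbox{He}_k(0)=(-1)^{k/2}(k-1)!!$. For odd $k$ we have $\mbox{He}_k(0)=0$ and $\mbox{He}_k'(0)=(-1)^{(k-1)/2}k!!$. In both cases $\Lambda_n(\tau_n+x)\sim\theta_n/(\sigma\sqrt{2\pi})$, locally uniformly in $x$. In both cases also $n^{-(k-1)/2}=o(\theta_n)$; for odd $k$ this is due to the factor $\log n$. The first claim follows.

In the lattice case, $|\chi|$ and $|\tilde\chi|$ are bounded away from $1$ on $\omega_0\leq|\omega|\leq\pi/\ell$. So~(\ref{eq:cfdiff}) and lattice inversion give,
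$$\sqrt n\,\big[\tilde\BBP(\tilde S_n=y)-\BBP(S_n=y)\big]=\ell\Lambda_n(y)+O(n^{-(k-1)/2}),$$
uniformly over $y\in ny_0+\ell\ZZ$. Multiply by $w(y-\tau_n-x)$ and sum over $y$. The Lipschitz constant of $\Lambda_n$ is $O(n^{-(k-1)/2})$, and $w$ decays exponentially. So $\Lambda_n(y)$ may be replaced by $\Lambda_n(\tau_n+x)$, which proves the second claim.
\qed

\pf{ of Lemma~\ref{lem:res}}
For an integer $L\geq1$, let $\Gamma_L=\{\omega:|\omega|>\omega_0,\ \|\omega\|\leq L/\sqrt N\}$. By the {\em mass} of a set of frequencies we mean its contribution to $\Omega^2R_N$. For $N\leq n\leq2N$, the contribution of a set to $\Omega^2|r_n(t)|$ is at most $\sqrt2$ times its mass. All statements below are for fixed $L$ and large $N$.

{\em Frequencies outside $\Gamma_L$.} There $|\chi|^N\leq e^{-L^2/4}|\chi|^{N/2}$. So their mass is at most $\sqrt2\,e^{-L^2/4}\Omega^2R_{N/2}\leq Ce^{-L^2/4}$.

{\em Clusters.} If $\omega\in\Gamma_L$, then $\|\cdot\|\leq(L+\sigma)/\sqrt N$ within distance $N^{-1/2}$ of $\omega$. Hence $\Omega^{-2}\geq R_N\geq c_L\omega^{-2}$, and so $|\omega|\geq c_L\Omega$.

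The difference $v$ of two points of $\Gamma_L$ satisfies $\|v\|\leq2L/\sqrt N$. If $|v|\leq\omega_0$, then $|v|\leq CL/\sqrt N$. Otherwise $v\in\Gamma_{2L}$, and $|v|\geq c_{2L}\Omega$. Thus $\Gamma_L$ splits into clusters of diameter at most $CL/\sqrt N$, which are at distance at least $c_L'\Omega$ from each other and from the origin. A cluster located at $\omega$ has mass at most $CL\,\Omega^2/\omega^2$. So the clusters outside $[-K\Omega,K\Omega]$ have total mass at most $C_L/K$.

{\em The phase on a cluster.} Let $\omega\in\Gamma_L$ and $|v|\leq CL/\sqrt N$. Write $e^{i\omega Y}/\chi(\omega)=1+\eta$. Then $\eta$ is bounded, $\BBE\eta=0$, and $\BBE|\eta|^2=O(1/N)$. We have,
$$\frac{\chi(\omega+v)}{\chi(\omega)}=\chi(v)+iv\,\BBE(\eta Y)+O\big(v^2\,\BBE(|\eta|Y^2)\big).$$
The last term and $\mbox{Im}\,\chi(v)$ are both $O(N^{-3/2})$. Since $|1+\eta|$ is constant, so is $2\,\mbox{Re}\,\eta+|\eta|^2$. Using $\BBE Y=0$ and H\"older's inequality,
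$$|\BBE(Y\,\mbox{Re}\,\eta)|\leq\tfrac12\BBE(|Y||\eta|^2)\leq C(\BBE|\eta|^2)^{3/4}.$$
So the argument of $\chi$ varies by only $O(N^{-5/4})$ on each cluster.

{\em Passage to the limit.} By a diagonal argument, choose a subsequence along which, for every $L$, the positions of the clusters divided by $\Omega$ converge locally, and their masses converge. Let $\{\zeta_j\}$ be the set of all limiting positions. Each cluster of $\Gamma_L$ lies in a single cluster of $\Gamma_{L+1}$. So the limiting mass at $\zeta_j$ increases with $L$, to a limit $\rho_j$. Take $\omega_j$ in the cluster converging to $\zeta_j$, for the smallest $L$ at which there is one, and let $\beta_j=\arg\chi(\omega_j)$. (For the finitely many $N$ at which this cluster is absent, define $\omega_j$ and $\beta_j$ arbitrarily.)

On the corresponding cluster of any fixed $\Gamma_L$, for $n$ and $t$ as in the statement,
$$\sqrt n\,\chi(\omega)^ne^{-i\omega t}\hat w(\omega)=\sqrt N\,|\chi(\omega)|^N|\hat w(\omega)|\,e^{i(n\beta_j-\omega_jt)}\,(1+o(1)).$$
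Here we used the bound on the phase, together with $n-N=o(N)$, $|\omega-\omega_j||t|=o(1)$, and $\hat w(\omega)/|\hat w(\omega)|\to1$ as $|\omega|\to\infty$. Integrate over the boundedly many clusters in $[-K\Omega,K\Omega]$. Letting $N\to\infty$, then $K\to\infty$, and then $L\to\infty$ proves both assertions.
\qed

\pf{ of Lemma~\ref{lem:generic}}
Take the alphabet to be $\{0,\ldots,d\}$, and let $v\in\RL^d$ have coordinates $(h(i)-h(0))/2\pi$. For fixed $Q$, the map $P\mapsto v$ is a diffeomorphism from the open simplex onto $\RL^d$. So it suffices to prove the claims for almost every direction of $v$. The first two claims hold as soon as the coordinates of $v$ are rationally independent.

For any admissible $\delta$, all letters have positive probability under $Q_{\alpha^*}$, so that $\|\omega\|\geq c\,\mbox{dist}(\omega v,\ZZ^d)$. Split the integral defining $R_N$ according to the point $\bfm\in\ZZ^d$ nearest to $\omega v$. The point $\bfm=0$ contributes $O(e^{-cN})$. For $\bfm\neq0$ we have $|\omega|\geq c|\bfm|$, and a Gaussian integral along the line $\RL v$ gives,
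\begin{equation}
R_N\leq C\,\Theta(cN)+Ce^{-cN},\qquad\Theta(T):=\sum_{\bfm\neq0}|\bfm|^{-2}e^{-T\,{\rm dist}(\bfm,\RL v)^2}.
\label{eq:Theta}
\end{equation}
The function $\Theta$ is finite and nonincreasing on $(0,\infty)$, and it depends only on the direction of $v$.

Let $\langle\cdot\rangle$ denote the average over a uniformly distributed direction. For $T\geq1$ put $W=T^{(d-1)/2}$. Then,
$$\big\langle e^{-T\,{\rm dist}(\bfm,\RL v)^2/4}\big\rangle\leq CW^{-1}|\bfm|^{-(d-1)}.$$
The terms of $\Theta(T)$ with $|\bfm|>W$ therefore have total average at most $CW^{-2}$. By Jensen's inequality, the fourth root of their sum has average at most $CW^{-1/2}$. For the terms with $|\bfm|\leq W$, the fourth root of the sum is at most the sum of the fourth roots, whose average is at most,
$$CW^{-1}\sum_{0<|\bfm|\leq W}|\bfm|^{-d+1/2}\leq CW^{-1/2}.$$
Thus $\langle(T^{d-1}\Theta(T))^{1/4}\rangle\leq C$ for all $T\geq1$. Consequently, for every integer $m\geq0$,
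$$\Big\langle\Big(2^{-m}\max_{0\leq j\leq m}2^{jd}\,\Theta(2^j)\Big)^{1/4}\Big\rangle\leq C\sum_{j=0}^m2^{(j-m)/4}\leq C.$$
By Fatou's lemma, for almost every direction, the quantity $2^{-m}\max_{j\leq m}2^{jd}\,\Theta(2^j)$ stays bounded along a sequence of $m\to\infty$. For such a direction, (\ref{eq:Theta}) and the monotonicity of $\Theta$ give $(C_{d-1})$, with $N_0=2^m/c$, for every admissible $\delta$.
\qed

\end{document}
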